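# THE COST OF CANCELLATION: TWO-HIDDEN-LAYER MEDIAN NETWORKS WITH A LOW-PRECISION FIRST LAYER HAVE SUPERPOLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hidden ReLU layers compute the median of $n$ numbers exactly, even with first-layer weights in $\{0,\pm1\}$. We prove that such networks have superpolynomial size. The same holds whenever the first-layer weights take $n^{o(1)}$ distinct values, and in particular for every fixed floating-point format. All other weights and all biases may be arbitrary reals. There is no assumption on fan-in or symmetry, and skip connections are allowed. The bound extends to sorting. The proof concerns the kinks that a network creates and must then cancel. It turns their cancellation equations into operations that remove whole families of neurons while changing the output only by a function of bounded degree. The maximum, and first layers with polynomially many weight values, are not covered.

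*Key words and phrases.* ReLU networks, Exact representation, Median, Sorting, Lower bounds.

## 1. Introduction

Shallow networks for order statistics work by cancellation. Their neurons bend in places where the target is linear, and the output layer removes these bends. Schroeder [1] determined what this costs for the maxima of five and six numbers in one finite dictionary. He observed that an asymptotic theory must allow longer sums or a larger dictionary, and that his reductions do not survive the first of these changes. Can a richer dictionary make cancellation cheap?

For the median, we show that no dictionary built from few first-layer weight values can. Put $\rho(t)=\max(0,t)$, and let $\mathrm{MED}_n(x)$ be the $\lceil n/2\rceil$-th largest coordinate of $x$. A *two-hidden-layer network* of size $M+W$ is a function

$$g_0(x)+\sum_{t=1}^{W}c_t\,\rho(g_t(x)),\qquad g_t(x)=\ell_t(x)+\sum_{i=1}^{M}a_{ti}\,\rho(w_i\cdot x+b_i),$$

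with affine $\ell_t$ and real parameters. Its *first-layer weights* are the entries of the vectors $w_i$.

**Theorem 1.1** (Size versus first-layer precision)**.** *For every integer $C\ge1$ there are $\varepsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let a two-hidden-layer network of size at most $n^C$ equal $\mathrm{MED}_n$ on $[0,1]^n$. Then*

$$\boxed{\text{its first-layer weights take at least } n^{\varepsilon} \text{ distinct values.}}$$

*This remains true if only neurons reading at most $2C$ inputs are counted.*

**Corollary 1.2** (Quantiles and sorting)**.** *Fix $\delta>0$ and suppose $\min(r,n+1-r)\ge n^\delta$. Two-hidden-layer networks with $n^{o(1)}$ distinct first-layer weights need size $n^{\omega(1)}$ to compute the $r$-th largest of $n$ numbers exactly. The same holds for sorting.*

The restriction does not limit which of these functions are representable. Every order statistic is a linear combination of maxima of subsets [1, Lemma 3.4], and each maximum has a two-hidden-layer network with first-layer weights in $\{0,\pm1\}$ [3]. With logarithmic depth and such a first layer, $O(n\log n)$ neurons suffice [11].

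**1.1. Why the required kinks are not the obstacle.** Consider the hinge

$$\Big|\sum_{j\ne a,b}\big(\max(x_a,x_j)-\max(x_b,x_j)\big)-c\,(x_a-x_b)\Big|.$$

Its kink along $x_a=x_b$ has strength $|N-c|$, where $N$ is the number of smaller coordinates. One hinge therefore responds to the rank of a tie on exponentially many facets at once. However, it also bends along hyperplanes that involve many coordinates. The median has no such kinks, and the lower bound comes from having to cancel them.

**1.2. Outline in three steps.** First, hinges selected by the direction of their gradient sum to a function of bounded degree, provided the selection itself has bounded degree. Second, a cutoff function in Hamming geometry supplies such selections. From it we build a test that detects where a hinge first reacts to a group of spare inputs. Third, subtracting tests from the network cancels its most complicated hinges and leaves only simpler ones. An induction then reduces the median to a sum of functions of boundedly many variables, which is impossible.

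**1.3. Relation to earlier bounds.** Brunck et al. [2] proved that two hidden layers represent every continuous piecewise-linear function. Zimmermann [3] gave maximum networks of size $2^{O(n\log n)}$. The best published size lower bound we know for an order statistic is Safran's $\Omega(n^2)$ [4]. It holds for the maximum with unrestricted weights, and hence for the median. Safran's exponential depth separation [5] uses targets with exponentially many singular points, which force exponentially many first-layer hyperplanes. All kinks of the median lie on $\binom n2$ hyperplanes, so that argument does not apply.

Other lower bounds restrict every layer. They assume integer weights [6], restricted denominators [7], or neurons that bend only on the braid arrangement [8]. We allow real weights after the first layer and arbitrary intermediate kinks. Exactness matters, since constant-depth networks of linear width approximate the median [9].

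Several ingredients are borrowed. Equation (3.1) is the kink criterion of [1, Proposition 3.1], and Proposition 3.1 below plays the part of that paper's touched-set separation. Degree is used as an obstruction in [1, 8]. Sending inputs to infinity to linearize neurons comes from [4, 10]. Random restriction [12] and ball growing [13] are standard.

**1.4. Guide to the sections.** Section 2 defines the sums on which the induction runs. Sections 3 and 4 prove two independent tools. Section 5 constructs the tests, Section 6 chooses them, and Section 7 completes the proof.

## 2. Weighted hinge sums and their normalization

A *piecewise affine* function has finitely many polyhedral pieces and may be discontinuous. We identify functions that agree almost everywhere. Let $\mathcal L_d$ consist of the piecewise affine $f$ such that, for every set $U$ of $d+1$ variables,

$$\sum_{S\subseteq U}(-1)^{|S|}f(z_S,x_{S^c})=0\quad\text{for almost all }x,z. \tag{2.1}$$

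We say that these functions have *degree at most $d$*.

Möbius inversion about a generic $z$ shows that they are exactly the sums of piecewise affine functions of at most $d$ variables. Hence each is affine on the cells of an arrangement whose hyperplanes involve at most $d$ variables. Condition (2.1) passes to piecewise affine limits taken almost everywhere. It is also local in $x_U$, since a box can be cut into small boxes. Finally,

$$\mathrm{MED}_n\notin\mathcal L_d\qquad(n\ge 2d+2). \tag{2.2}$$

Indeed, continuity would extend (2.1) to all points. But fixing suitable inputs to $0$ or $1$ leaves the maximum of $d+1$ bits, whose alternating sum is nonzero.

An *argument* is a function $g=\ell+\sum_w a_w\rho(w\cdot x)$ with $\ell$ linear. We merge parallel vectors $w$ and delete zero summands. The remaining $w$ are the *walls* of $g$. A *step function* is constant on the open cells of a finite arrangement of linear hyperplanes.

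**Definition 2.1** (Terms)**.** A *term* is a product $\omega|g|$ of a step function and the absolute value of an argument, together with an integer $p\ge0$ and disjoint sets of variables $K,B$ such that:

- every wall of $g$ involves at most $p$ variables outside $K$;
- $\omega$ depends only on the variables in $K\cup B$.

Its *rank* is $(p,|K|,|B|)$, ordered lexicographically. Its *profile* consists of $K$ and the class of $g$ modulo functions of $x_K$.

**Definition 2.2** (Small families)**.** A *small family* gives, for infinitely many $n$, a finite sum $F_n$ of terms in $n$ variables such that, for constants $d$ and $k$:

1. $F_n-\mathrm{MED}_n\in\mathcal L_d$;
2. each wall involves at most $k$ variables, and each term has $p,|K|,|B|\le k$;
3. the entries of all walls lie in a set $A_n\ni0$ of size $n^{o(1)}$;
4. there are $n^{O(1)}$ profiles.

The number of terms is unrestricted. The rank of the family is the largest rank of any of its terms.

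For a vector $\xi$, almost every $x$, and large $T$, we have

$$g(T\xi+x)=Tg(\xi)+g^\xi(x),\qquad \omega(T\xi+x)=\omega^\xi(x).$$

Here $g^\xi$ is an argument in which the walls with $w\cdot\xi\ne0$ have become linear.

**Lemma 2.3** (Sending inputs to infinity)**.** *Write the input space as $Y\oplus\Xi$, with $Y$ a coordinate subspace. Let $F=\sum_t\omega_t|g_t|$, and suppose that $F-f$ and all $\omega_tg_t$ lie in $\mathcal L_d$. For generic $\xi\in\Xi$, define on $Y$*

$$F^\xi=\sum_{t:\,g_t(\xi)=0}\omega_t^\xi\,|g_t^\xi|.$$

*Its walls come from the walls that vanish on $\Xi$. If $f(T\xi+x)$ tends to a piecewise affine $f'(x)$, then $F^\xi-f'\in\mathcal L_d$.*

*Proof.* Subtract $\sum_{g_t(\xi)\ne0}\operatorname{sgn}(g_t(\xi))\,\omega_tg_t$ from $F-f$. The restriction of the result to $T\xi+Y$ has degree at most $d$. As the integer $T$ grows, it tends to $F^\xi-f'$. □

**Lemma 2.4** (Normalization)**.** *If Theorem 1.1 fails, a small family exists.*

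*Proof.* Failure for some $C$ gives infinitely many median networks of size at most $n^C$ whose first-layer neurons with at most $2C$ inputs use $n^{o(1)}$ weight values. Take the one-sided directional derivative at $\frac12\mathbf 1$, and use $\rho(g)=(g+|g|)/2$. This gives

$$\mathrm{MED}_n=g_0+\sum_t c_t|g_t|\quad\text{on }\mathbb R^n,$$

where the $g_t$ are arguments whose walls are first-layer weight vectors.

Choose a uniformly random set $X$ of $\lfloor\sqrt n\rfloor$ variables. A wall with more than $2C$ variables is supported in $X$ with probability at most $n^{-C-1/2}$. Fix $X$ so that none is. Choose a generic $\xi$ that vanishes on $X$ and has exactly $\lceil n/2\rceil-\lceil|X|/2\rceil$ positive entries.

Evaluate the identity at $T\xi+x$ for $x\in\mathbb R^X$ and large $T$. The left side is the median of $x$, so the multiples of $T$ cancel. What remains is one argument plus at most $n^C$ hinges, and all walls involve at most $2C$ variables. The argument lies in $\mathcal L_{2C}$. Give each hinge $p=2C$ and $K=B=\varnothing$. □

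## 3. From cancelled kinks to bounded degree

Hinges can cancel each other's kinks only where their gradients are parallel. We may therefore reweight them by any function of the gradient direction. If the new weights retain only gradients with many nonzero entries, every retained hinge is locally either of constant sign or cancelled outright.

**Proposition 3.1** (Selection by gradient)**.** *Let $F(x,u)=\sum_t\omega_t|g_t|$ with $u\in\mathbb R^J$. Assume:*

- *each wall of a $g_t$, and each hyperplane defining an $\omega_t$, involves at most $e$ of the $u$-variables;*
- *$F$ is affine on the cells of an arrangement whose hyperplanes involve at most $d$ of the $u$-variables.*

*Then the following holds for every $u$ outside a finite union of linear hyperplanes determined by the terms.*

*Let $\Psi:\mathbb R^J\to\mathbb R$ satisfy $\Psi(\lambda v)=\Psi(v)$ for $\lambda\ne0$, and let it vanish on vectors with at most $d+e(d'+1)$ nonzero entries. Put $\psi_t=\Psi(\nabla_ug_t)$. If each function $(\omega_t\psi_tg_t)(\cdot,u)$ lies in $\mathcal L_{d'}$, then so does*

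$$x\longmapsto\sum_t(\omega_t\psi_t|g_t|)(x,u).$$

*Proof.* Let $\mathcal A$ be the arrangement of all walls and all hyperplanes defining the $\omega_t$. On an open cell of $\mathcal A$, each $g_t$ is linear and each $\omega_t$ is constant. Suppose a linear form $h$ changes sign on the cell and involves more than $d$ of the $u$-variables. Then $F$ has no kink along $h=0$. Writing $g_t=\lambda_th$ for the arguments proportional to $h$ on the cell, we get

$$\sum_t\omega_t|\lambda_t|=0. \tag{3.1}$$

The terms with $\lambda_t\ne0$ share one value of $\psi_t$. Their reweighted sum therefore vanishes throughout the cell.

Fix a set $U$ of $d'+1$ of the $x$-variables, and call the other $x$-variables $z$. Whenever the span of some normals of $\mathcal A$ contains a nonzero form not involving $U$, choose one such form. Require all the chosen forms to be nonzero at $(z,u)$. Over all $U$, this excludes finitely many hyperplanes of $u$, and then a null set of $z$.

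Let $P=(x_U,z,u)$, with $x_U$ arbitrary. The span of the normals of the hyperplanes through $P$ projects injectively to $\mathbb R^U$. It has a basis of at most $d'+1$ normals, so these hyperplanes involve at most $e(d'+1)$ of the $u$-variables in total. Let $J'$ be the remaining ones. Near $P$, each $g_t$ has constant slopes in $u_{J'}$, and the cells of $\mathcal A$ are invariant under small changes of $u_{J'}$.

Consider a term with $g_t(P)=0$. If at most $d$ of its slopes in $J'$ are nonzero, then $\psi_t=0$ near $P$. Otherwise, moving in $u_{J'}$ shows that $g_t$ changes sign in every cell adjacent to $P$. By (3.1), the reweighted terms of this second kind cancel near $P$.

The reweighted sum thus agrees near $P$ with

$$\sum_{t:\,g_t(P)\ne0}\operatorname{sgn}(g_t(P))\,\omega_t\psi_tg_t.$$

So (2.1) holds locally at every $x_U$, and hence globally. □

## 4. A cutoff that is polynomial in a few coordinates

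An indicator function will not serve as $\Psi$. In our application most slopes of a hinge depend on boundedly many variables, but a few may be long sums. Thresholding such a sum can produce high degree. We need a cutoff that is polynomial in those few slopes.

In this section, distance means Hamming distance on $\mathbb R^m$. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 4.1** (Locally multi-affine cutoff)**.** *Fix $k$. Let $\mathcal P\subset\mathbb R^m$ have at most $N$ points, where $N\ge2$, and let $\beta\in\mathcal P$. There is a function $b:\mathbb R^m\to\mathbb R$ such that:*

- *$b(\beta)=1$;*
- *$b$ vanishes at distance greater than $2^{O(\sqrt{\log N})}$ from $\beta$;*
- *on the radius-$k$ ball around each point of $\mathcal P$, $b$ agrees with a multi-affine polynomial.*

*The implied constant depends only on $k$.*

*Proof.* Write $\hat\pi$ for the radius-$k$ ball around $\pi$. Put

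$$h=\lceil\sqrt{\log_2N}\,\rceil+1,\qquad L=2^h,\qquad M=2^hL^2,\qquad r_i=50^i\,cM\big(k+\log(MN)\big),$$

where $c$ is a large absolute constant.

*Separating two balls.* Give each coordinate one of $M$ colors at random. Let $\pi,\pi'\in\mathcal P$ have distance $s\ge r_0$. By Chernoff's bound and a union bound, we may assume the following for all such pairs and all colors. The pair differs in at least $0.9s/M$ coordinates of that color. Any point of $\mathcal P$ within $s/4$ of $\pi$ differs from $\pi$ in at most $0.3s/M$ coordinates of that color.

Given a color, let $Q_{\pi\pi'}$ be the multi-affine extension of majority, applied to the numbers $(v_j-\pi'_j)/(\pi_j-\pi'_j)$ on the differing coordinates of that color. If more than half of these equal $1$, the extension equals $1$ whatever the others are. The same holds for $0$. Since $k<0.1s/M$, for $\eta\in\mathcal P$ we obtain

$$Q_{\pi\pi'}=1\text{ on }\hat\eta\ \text{ if }\eta\text{ is within }s/4\text{ of }\pi,\qquad Q_{\pi\pi'}=0\text{ on }\hat\eta\ \text{ if }\eta\text{ is within }s/4\text{ of }\pi'. \tag{4.1}$$

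*The induction.* Suppose each point of $S\subseteq\mathcal P$ has fewer than $L^i$ points of $\mathcal P$ within distance $r_i$. We claim that, given any $(2^i-1)L^2$ colors, there is a function $b_S$ with three properties. It equals $1$ on $\hat\pi$ for $\pi\in S$. It vanishes beyond distance $r_i$ from $S$. On each $\hat\eta$ with $\eta\in\mathcal P$, it is a multi-affine polynomial in coordinates of the given colors. The case $i=h$, $S=\{\beta\}$ proves the lemma.

For $i=0$ the set $S$ is empty, and we take $b_S=0$. Let $i\ge1$ and $r=r_{i-1}$. Call a point of $\mathcal P$ *heavy* if at least $L^{i-1}$ points of $\mathcal P$ lie within distance $r$ of it. Let $S'$ be the nonheavy points of $S$. Let $Z$ be the points of $\mathcal P$ farther than $2r$ from every heavy point. Induction gives $b_{S'}$ and $b_Z$ on disjoint sets of colors, and leaves $L^2$ colors unused.

Choose a maximal set $H$ of heavy points with pairwise distances greater than $2r$. Every point of $\mathcal P\setminus Z$ is within $4r$ of $H$. For $\pi\in H$ within $2r$ of $S$, define

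$$q_\pi(v)=\mathbf 1[\operatorname{dist}(v,\pi)\le21r]\prod_{\substack{\pi'\in H\\16r\le\operatorname{dist}(\pi,\pi')\le26r}}Q_{\pi\pi'}(v).$$

Fewer than $L$ points of $H$ lie within $44r$ of such a $\pi$, because their radius-$r$ balls are disjoint and lie within $r_i$ of one point of $S$. Split the unused colors into $L$ groups of $L$. Greedily assign a group to each $q_\pi$, using different groups for centers within $44r$ of each other. Give the factors of $q_\pi$ distinct colors from its group.

Let $\eta\in\mathcal P\setminus Z$. If the indicator in $q_\pi$ is nonconstant on $\hat\eta$, then $20r\le\operatorname{dist}(\eta,\pi)\le22r$. A point $\pi'\in H$ within $4r$ of $\eta$ then occurs in the product, and (4.1) gives $q_\pi=0$ on $\hat\eta$. So every $q_\pi$ is multi-affine on $\hat\eta$. Those that do not vanish there have centers within $44r$ of each other, so they use disjoint colors. Hence $q=1-\prod_\pi(1-q_\pi)$ is multi-affine on $\hat\eta$.

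Moreover, $q=1$ on the ball around each heavy point of $S$, and $q$ vanishes beyond distance $23r$ from $S$. The function $1-b_Z$ equals $0$ on the balls around points of $Z$ and $1$ on the balls around heavy points. Therefore

$$b_S=1-(1-b_{S'})\big(1-(1-b_Z)\,q\big)$$

has the three required properties. □

## 5. Probes and tests

In Sections 5 and 6, fix a small family whose rank has first entry $p\ge1$, and let $n$ be large. Constants may depend on the family.

**5.1. Making the spare inputs additive.** The *$p$-sets* of a profile are the sets $\operatorname{supp}(w)\setminus K$ of size $p$, where $w$ is a wall. The profile is *dense* if it has at least $n^{p-1/10}$ of them.

**Lemma 5.1** (Choice of variables)**.** *There are a set $X$ of $\lfloor n^{1/(20p)}\rfloor$ variables, disjoint ordered sets $P_1,\dots,P_{\lfloor\sqrt n\rfloor}$ of $p$ variables outside $X$, and vectors $\alpha_j\in(\mathbb R\setminus\{0\})^{P_j}$ with first entry $1$, such that:*

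1. *for each nondense profile, a set of $O(1)$ variables meets all its $p$-sets inside $X$;*
2. *for each dense profile, at least $n^{2/5-o(1)}$ indices $j$ admit a wall $w$ with $\operatorname{supp}(w)\setminus K=P_j$ and $w|_{P_j}$ proportional to $\alpha_j$.*

*Proof.* Choose $X$ uniformly. It contains $r$ disjoint $p$-sets of a given nondense profile with probability at most $n^{-r/20}$. A large constant $r$ makes this fail for all profiles at once. The union of a maximal disjoint collection then gives (1).

Choose each $P_j$ uniformly from the unused variables. Obtain $\alpha_j$ by normalizing a uniform vector in $(A_n\setminus\{0\})^p$. Only $O(n^{p-1/2})$ sets of size $p$ meet the used variables. So for a dense profile each index succeeds with conditional probability at least $\frac12n^{-1/10}|A_n|^{-p}$. Chernoff's bound and a union bound give (2). □

Apply Lemma 2.3 with

$$\Xi=\{\xi:\ \xi_X=0,\ \ \alpha_j\cdot\xi_{P_j}=0\text{ for all }j\}.$$

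The complementary variables are $x\in\mathbb R^X$ and the first coordinate $y_j$ of each $P_j$. We call the $y_j$ *probes*. Choose the signs of the unconstrained entries so that $\xi$ has exactly $\lceil n/2\rceil-\lceil|X|/2\rceil$ positive entries.

For $p\ge2$, the median becomes the median of $x$. For $p=1$, it becomes the $\lceil|X|/2\rceil$-th largest entry of $(x,y)$. In both cases it equals the median of $x$ once all probes are sent to $-\infty$.

In each term, replace a variable of $K$ or $B$ that lies in $P_j$ by the probe $j$. Drop the variables that have disappeared, and keep $B$ disjoint from $K$. A surviving wall that involves $y_j$ originally involved all $p$ variables of $P_j$. Consequently:

$$\text{a wall involving a probe outside }K\text{ involves no other variable outside }K. \tag{5.1}$$

For $S\subseteq X$ with $|S|\le k$, let $\Theta(S)$ be the set of linear forms in $x_S$ whose coefficients have the form $-a/a'$ with $a,a'\in A_n$. Fix $Q=n^{o(1)}$ with $|\Theta(S)|\le Q$ for all such $S$, and let $\Theta$ be the union of these sets.

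Call a term *clean* if $K\cup B\subseteq X$ and

$$g=g_0(x)+\sum_j\phi_j,\qquad \phi_j=\gamma_jy_j+\sum_{\theta\in\Theta(K)}a_{j\theta}\,\rho(y_j-\theta(x)). \tag{5.2}$$

By (5.1), every surviving term whose original $K\cup B$ lay in $X$ is clean.

A *cell* of a clean term is a region on which the forms in $\Theta(K)$ have a fixed strict order. Probe $j$ *drifts* if $\gamma_j\ne0$. On a given cell, a nondrifting probe *opens at $\theta$ with slope $a_{j\theta}$* if $\theta$ is the least form with $a_{j\theta}\ne0$. In that case $\phi_j=0$ for $y_j\le\theta(x)$.

**5.2. Removing probes.** We use two operations. The operation $E_j$ sends $y_j$ to $-\infty$ by Lemma 2.3. It deletes a clean term if $j$ drifts, and otherwise erases $\phi_j$. Write $E_J$ for these operations applied in turn to all $j\in J$.

The second operation is a *test*. It substitutes $y_j=\theta(x)$ for all $j$ in a set $J$, where $\theta\in\Theta$. It changes the step functions, possibly splitting a term into several, and it retains only terms with $\operatorname{supp}\theta\subseteq K$. Both operations delete the removed probes from $K$ and $B$.

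Any sequence of these operations preserves (5.1), and does not increase the number of variables of a wall outside $K$. It also obeys the following uniform bounds.

* Each wall arises from an original wall by substituting forms for probes. It has at most $k^2$ variables, with entries in a fixed set of size $n^{o(1)}$.
* Removing a probe outside $K$ replaces its part of $g$ by a function of the variables in $K$. Once the set of removed probes is given, the new profile therefore depends only on the original profile and on the order and manner in which the probes of $K$ were removed. There are at most $k!(Q+1)^k$ possibilities. So the number of profiles stays $n^{O(1)}$.
* By Lemma 5.2(b), the set $B$ grows only when a probe of $K$ is removed. This happens at most $k$ times. We can therefore fix in advance a constant $e>k$, depending only on $k$, such that $|K|+|B|<e$ throughout.

**Lemma 5.2** (The test)**.** *There are a constant $d'$ and a number $\Delta=n^{o(1)}$ with the following property. Let $F=\sum_t\omega_t|g_t|$ satisfy (5.1) and the bounds above. Suppose that $F$ lies in $\mathcal L_d$, or differs from an order statistic by an element of $\mathcal L_d$, for a fixed $d\ge2$. Let $J$ be a set of at least $10\Delta$ probes, let $\theta\in\Theta$, and let $\beta\in(\mathbb R\setminus\{0\})^J$. Then there are step functions $\mu_t$ of the remaining variables such that*

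$$T_{\theta,J,\beta}F:=\sum_t\mu_t\,\big|g_t|_{y_J=\theta(x)}\big|\ \in\ \mathcal L_{d'},$$

*and the following hold for each term.*

**(a)** *$\mu_t=0$ unless $\operatorname{supp}\theta\subseteq K$.*

**(b)** *If $K\cap J=\varnothing$, then $\mu_t$ depends only on $(K\cup B)\setminus J$. In general it is a sum of step functions, each depending on those variables and at most $k^2(2k+|B|)$ others.*

**(c)** *For a clean term, $\mu_t=m\,\omega_t$. The multiplier $m$ is constant on each cell and is determined by the $\phi_j$ with $j\in J$. It equals $1$ if all probes of $J$ open at $\theta$ with slopes proportional to $\beta$. It equals $0$ unless the slopes just above $\theta$ agree with a nonzero multiple of $\beta$ on all but $\Delta$ probes of $J$.*

*Proof.* Write $y_j=\theta(x)+u_j$ for $j\in J$. Split $J=I\sqcup O$ with $|I|=e$. Choose a generic positive vector $\delta\in\mathbb R^J$. For $\sigma\in\{\pm1\}^I$, put

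$$\delta^\sigma_j=\delta_j\quad(j\in O),\qquad\delta^\sigma_j=\eta\,\sigma_j\delta_j\quad(j\in I).$$

Take $\eta>0$ so small that every wall depending only on $u$ and involving $O$ has the same sign at all $\delta^\sigma$. We may also assume that the $\delta^\sigma$ avoid the exceptional hyperplanes of Proposition 3.1. We evaluate at $u=\tau\delta^\sigma$ with $\tau>0$.

*The selection function.* By (5.1), the slopes of a term in $O\setminus K$ are determined by the signs of polynomially many linear forms in boundedly many variables. These variables are $\tau$ and those in $K\cup\operatorname{supp}\theta$. Collect the resulting slope vectors over all profiles, with zeros in $O\cap K$. This gives a set $\mathcal P_0\subset\mathbb R^O$ of size $n^{O(1)}$. Every slope vector that occurs differs from a point of $\mathcal P_0$ only in $O\cap K$.

Let $\Delta_0=2^{O(\sqrt{\log n})}$ bound the radius in Lemma 4.1 for sets of this size. We take $\Delta_0\to\infty$ and put $\Delta=\Delta_0+e+2k$. If $v_O$ is within Hamming distance $\Delta$ of $\lambda\beta_O$ for some $\lambda\ne0$, then $\lambda=\lambda(v)$ is unique.

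Take the points of $\mathcal P_0$ within $\Delta_0+k$ of a nonzero multiple of $\beta_O$, divide each by its $\lambda$, and add the point $\beta_O$. Apply Lemma 4.1 to this set and to $\beta_O$. Define

$$\Psi(v)=b\Big(\frac{v_O}{\lambda(v)}\Big)\cdot\frac{\big(V/\lambda(v)\big)^e}{e!\,\prod_{j\in I}\beta_j},\qquad V=\sum_{j\in I}v_j, \tag{5.3}$$

with $\Psi(v)=0$ when $\lambda(v)$ is undefined. This function is invariant under nonzero scaling. It vanishes on vectors with boundedly many nonzero entries.

On the radius-$k$ ball around a point of $\mathcal P_0$, either $\Psi$ vanishes, or $\lambda$ is constant and the first factor of (5.3) is multi-affine. So after conditioning on boundedly many variables, $\psi_t=\Psi(\nabla_ug_t)$ is a polynomial of bounded degree in $V$ and the slopes in $O\cap K$. Each of these is an affine combination of signs of walls. Hence $(\omega_t\psi_tg_t)(\cdot,\tau\delta^\sigma)\in\mathcal L_{d'}$, for a constant $d'$ depending only on $k$ and $e$.

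Proposition 3.1 now applies at every $\tau\delta^\sigma$. Define

$$\mu_t=\sum_{\sigma}\Big(\prod_{j\in I}\sigma_j\Big)\lim_{\tau\downarrow0}(\omega_t\psi_t)(\cdot,\tau\delta^\sigma). \tag{5.4}$$

Each limit is eventually constant at almost every point, and $|g_t|$ is continuous. Passing to the limit gives $T_{\theta,J,\beta}F\in\mathcal L_{d'}$.

*Proof of (a).* Choose $j\in I\setminus(K\cup B)$ and flip $\sigma_j$. In the limit, this can change the sign only of a wall that involves $y_j$ and has the form

$$\sum_{i\in I}w_iu_i=\sum_{i\in I}w_iy_i-\Big(\sum_{i\in I}w_i\Big)\theta(x).$$

The flip leaves $\omega_t$ and $v_O$ unchanged. Each such wall changes $V$ by a multiple of $\sum_iw_i$. If $\theta$ involves a variable outside $K$, then (5.1) forces $\sum_iw_i=0$. The summands of (5.4) then cancel in pairs.

*Proof of (b).* Assume $\operatorname{supp}\theta\subseteq K$. If $K\cap J=\varnothing$, all limiting slopes depend only on the variables in $K$, which gives the first claim.

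In general, fix the signs $\sigma_i$ for $i\in K\cup B$. By (5.1), flipping any other $\sigma_j$ changes $V$ by a constant that is independent of the remaining signs. Each such difference lowers the degree of $V^e$ by one. What remains has degree at most $k+|B|$ in $V$, and degree at most $k$ in the slopes in $O\cap K$. Expand it into products of signs of walls. Each sign involves at most $k^2$ variables, which gives the second claim.

*Proof of (c).* For a clean term, $\omega_t$ is independent of $\sigma$, and $v_O$ consists of the slopes just above $\theta$. The support of $b$ gives the vanishing statement. If every probe opens at $\theta$ with slope $\lambda\beta_j$, then $b(v_O/\lambda)=1$ and $V/\lambda=\sum_{\sigma_j=1}\beta_j$. The alternating sum of the $e$-th powers of these numbers is $e!\prod_{j\in I}\beta_j$. So $m=1$. □

Part (a) is what makes the induction terminate. Without it, substituting a form for a probe of $K$ could bring new variables into $K$.

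From now on, fix $d\ge d'$ large enough for the original family and for all the products $\omega_tg_t$.

## 6. Cancelling the dense terms

A *target* is a surviving term that originally had maximal rank, a dense profile, and $K\cup B\subseteq X$. An *item* is the current profile of a target together with one of its cells. There are $n^{O(1)}$ items. By Lemma 5.1, each has at least $n^{2/5-o(1)}$ probes that open or drift.

A *round* uses a set $J$ of probes and a list of *signatures*. A signature is a nonempty list of tests $(\theta,J_\theta,\beta_\theta)$ on disjoint subsets $J_\theta\subseteq J$. The round replaces $F$ by

$$E_JF-\sum_{\text{signatures}}E_{J\setminus\bigcup J_\theta}\Big(\prod_\theta T_{\theta,J_\theta,\beta_\theta}\Big)F. \tag{6.1}$$

Every subtracted sum lies in $\mathcal L_d$. So (6.1) still represents the current order statistic modulo $\mathcal L_d$. Call the summands of (6.1) its *branches*.

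The round *settles* an item if one of the following holds on its cell:

- every branch deletes the term or gives it multiplier zero;
- the first branch and exactly one signature erase the $\phi_j$, $j\in J$, with multiplier $1$, and every other signature has multiplier zero.

**Lemma 6.1** (One productive round)**.** *Consider $n^{O(1)}$ items. Suppose that, among the unused probes, each item has at least $n^{2/5-o(1)}$ that open and at most $n^{3/10}$ that drift. Then some round with $|J|\le n^{1/10+o(1)}$ settles an $n^{-o(1)}$ fraction of these items.*

*Proof.* Let $N$ be the number of items. Put

$$D=10\Delta,\qquad\Lambda=100\,Q^2D\log^2n,\qquad L=\big\lfloor\sqrt{\log n/\log\Lambda}\big\rfloor.$$

Then $\Lambda^L$ and $N^{1/L}$ are both $n^{o(1)}$.

For each item and probe, record the opening form and slope. Record a blank if the probe does not open. The *distance* between two items is the least number of probes with different records, where the slopes at each form may be rescaled by a nonzero factor depending on that form. This is a pseudometric.

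*Step 1: separated clusters.* At the cost of a logarithmic factor, assume that all items have between $h$ and $2h$ opening probes. Pick an item, and consider the balls of radii $h\Lambda^{-i}$ around it, for $0\le i\le L$. For some $i\ge1$, ball $i-1$ contains at most $N^{1/L}$ times as many remaining items as ball $i$. Declare ball $i$ a cluster, remove ball $i-1$, and repeat.

Keep the clusters belonging to the value of $i$ that accounts for the most items. They contain an $n^{-o(1)}$ fraction of all items. They have radius $r=h\Lambda^{-i}$ and mutual distances greater than $(\Lambda-1)r$.

*Step 2: the probes.* Put each unused probe into $J$ with probability $1/(4r)$. By Chernoff's bound, the following hold with probability $1-o(1)$:

- $|J|\le n^{1/10+o(1)}$;
- each item has between $\Lambda/8$ and $\Lambda^L$ opening probes in $J$;
- items of different clusters have distance at least $\Lambda/10$ on $J$.

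The last statement uses a union bound over the at most $(n+1)^Q$ relevant rescalings for each pair of items.

Each item, with probability at least $2/3$, has no drifting probe in $J$ and has distance zero on $J$ from its cluster center. Fix $J$ so that the three statements hold and at least half of the items have these two properties. Keep only those items.

For an item, let $J_\theta$ be the probes of $J$ that open at $\theta$. Call $\theta$ *frequent* if $|J_\theta|\ge D$. Some form is frequent, since $\Lambda/8>QD$. The frequent forms, their sets $J_\theta$, and their slopes define a signature. Up to rescaling, it is the same for all kept items of a cluster.

*Step 3: preventing interference.* Let $S\subseteq K$ be the union of the supports of an item's frequent forms. Its cell orders $\Theta(S)$. Number these forms $1,2,\dots$ from largest to smallest. For $j\in J$, let $c(j)$ be the number of its opening form if that form is frequent, and let $c(j)=0$ otherwise.

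The item's *label* consists of the order on $\Theta(S)$ and the integer $\sum_jc(j)$. For a given $S$ there are $n^{o(1)}$ labels, because only $Q^{O(1)}$ orders occur and the sum is at most $Q\Lambda^L$.

Independently for every $S\subseteq X$ with $|S|\le k$, choose no label with probability $1/2$, and otherwise choose a uniform label. Retain an item if its set $S$ receives its label and all other subsets of its $K$ receive none. Some choice retains an $n^{-o(1)}$ fraction of the items. The round uses one signature for each cluster that contains a retained item.

By Lemma 5.2(c), a retained item's own signature erases its $\phi_j$ with multiplier $1$. So does the first branch.

Suppose the signature of another retained item, with data $S'$ and $c'$, has a nonzero multiplier on this item. Lemma 5.2(a) gives $S'\subseteq K$. Hence $S'=S$ and the two labels agree. By Lemma 5.2(c), on all but $Q\Delta$ of the tested probes our item has a nonzero slope just above the tested form. It therefore opens at that form or earlier. At most $QD$ of its probes open at infrequent forms. So $c(j)\ge c'(j)$ with at most $2QD$ exceptions.

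The two sums are equal and all values lie in $[0,Q]$. It follows that $c(j)>c'(j)$ on at most $2Q^2D$ probes. Where $c=c'>0$, the records agree after rescaling, with at most $Q\Delta$ exceptions. Where $c=c'=0$, both records are blank, with at most $2QD$ exceptions.

The distance on $J$ is therefore at most $7Q^2D<\Lambda/10$. The two items lie in the same cluster, and the signature is the item's own. Every retained item is settled. □

**Proposition 6.2** (Elimination of the targets)**.** *There is a sequence of rounds that removes all probes and after which the descendants of each target sum to zero.*

*Proof.* Begin with a round that has no signatures, sampling probes at rate $n^{-1/4}$. Some choice of at most $2n^{1/4}$ probes settles every item with more than $n^{3/10}$ drifting probes.

Apply Lemma 6.1 repeatedly to the unsettled items. After $n^{o(1)}$ rounds none remain. Only $O(n^{1/4})$ probes are used in total, so the hypothesis of the lemma holds throughout. Send all remaining probes to $-\infty$ in a final round.

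A descendant of a target corresponds to a choice of one branch in each round. By (5.2) and Lemma 5.2, each branch deletes the term, or contributes a multiplier and replaces its own $\phi_j$ by a function of $x$. These effects do not depend on the choices in other rounds.

Fix a cell, and consider the round that settles its item. On that cell, the descendants either vanish or cancel in pairs that differ only in this round. The cells cover almost all of $\mathbb R^X$. □

## 7. The global lower bound

**Proposition 7.1.** *No small family exists.*

*Proof.* Suppose one does. Choose one of least rank, which is possible because the lexicographic order on $\mathbb N^3$ is a well-order. Let $p$ be the first entry of its rank.

Suppose $p\ge1$. Apply Section 5.1 and Proposition 6.2, and delete the descendants of the targets. The remaining sum represents the median of $x\in\mathbb R^X$ modulo bounded degree. Since $|X|=\lfloor n^{1/(20p)}\rfloor$, the bounds of Section 5.2 make this a small family. Consider the descendants of an original term.

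* If $K\not\subseteq X$, their set $K$ is smaller.
* If $K\subseteq X$, they have the same $K$, and their set $B$ lies in the original $B\cap X$. Their rank does not increase, and it decreases if $B\not\subseteq X$.

So any remaining term of maximal rank descends from a term with $K\cup B\subseteq X$ and a nondense profile. By (5.1), its walls that involved probes now involve only $K$. All its $p$-sets are therefore original $p$-sets inside $X$. Move the $O(1)$ variables of Lemma 5.1(1) into $K$. Every wall now has at most $p-1$ variables outside $K$, and the number of profiles is still polynomial.

We have obtained a small family of smaller rank, a contradiction.

Now suppose $p=0$. Each argument is a function of $x_K$ plus a linear form in the other variables, and the profile determines this form. As in Lemma 2.4, some set $X$ of $\lfloor\sqrt n\rfloor$ variables contains the support of none of these forms that have more than a suitable constant number of variables.

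Send the other variables to infinity by Lemma 2.3, with signs that preserve the median. A term whose linear form involves a variable outside $X$ has $g(\xi)\ne0$ and is deleted. Every surviving term depends on boundedly many variables. The median of $x\in\mathbb R^X$ then has bounded degree, contrary to (2.2). □

*Proof of Theorem 1.1.* Combine Lemma 2.4 and Proposition 7.1. □

*Proof of Corollary 1.2.* Put $m=\min(r,n+1-r)$. Keep $m$ inputs, fix $r-\lceil m/2\rceil$ others to $1$, and fix the rest to $0$. This changes only biases and gives a network for $\mathrm{MED}_m$ on $[0,1]^m$. Since $m\ge n^\delta$, polynomial size for infinitely many $n$ would contradict Theorem 1.1. A sorting network has the median as one of its outputs. □

## 8. Scope and further questions

**8.1. What the theorem covers.** The proof places no condition on the magnitudes or arithmetic of the first-layer values, only on their number. It applies to pairwise-max hinges of every side size, to integer weights of magnitude $n^{o(1)}$, and to any format with $o(\log n)$ bits per first-layer weight. The induction gives no explicit value of $\varepsilon$, and the gap to the known upper bounds remains large.

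**8.2. What remains open.** We have not proved a superpolynomial bound for unrestricted first layers. The bound on the number of values enters at two points. Lemma 5.1 guesses the direction of a wall, and Step 3 of Lemma 6.1 guesses a label. Proposition 3.1 and Lemma 4.1 hold for arbitrary real weights.

We have also not proved the corresponding theorem for the maximum. When $p\ge2$ and all entries of $\alpha_j$ are positive, the equation $\alpha_j\cdot\xi_{P_j}=0$ sends some input to $+\infty$. The median survives this and the maximum does not. Can such walls make the maximum substantially cheaper than the median?
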